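# When do the product densities determine a log Gaussian Cox process?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Stationary log Gaussian Cox processes in $\mathbb R^d$ with a continuous covariance function are considered, and it is asked whether their product densities determine them among all point processes. They do not if the spectral measure of the Gaussian process has a nonzero absolutely continuous part or an atom at the origin. They do if it is singular with respect to Lebesgue measure and to all sufficiently high convolution powers of itself. For isotropic processes with $d\ge2$, and for covariance functions in some $L^p$ with $p<\infty$, this gives a necessary and sufficient condition: the spectral measure must be singular and have no atom at the origin. The restriction to a bounded window of positive volume is never determined by its own product densities, except in the Poisson case.

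*Key words*: Cox processes; Kirkwood closure; moment problem; pair correlation function; product densities; singular spectrum; Wiener chaos.

AMS 2020 subject classification: Primary 60G55, 44A60. Secondary 60G15.

## 1 Introduction

Log Gaussian Cox processes, introduced by Coles and Jones (1991) and Møller *et al.* (1998), are among the standard models for clustered point patterns. One reason is the simplicity of their moments. By Theorem 1 of Møller *et al.* (1998), a stationary process of this kind has product densities

$$\rho^{(n)}(s_1,\dots,s_n)=\rho^n\prod_{1\le i<j\le n}g(s_i-s_j),\qquad n=1,2,\dots, \tag{1}$$

where $\rho$ is the intensity and $\log g$ is the covariance function of the Gaussian process. Thus $\rho$ and $g$ identify the process within the log Gaussian class. This leaves open whether a point process outside the class can satisfy (1).

The usual uniqueness criteria (Lenard, 1973; Macchi, 1975) restrict the growth of the moments. They cover the processes of the form (1) that are constructed from stable potentials by Ambartzumian and Sukiasian (1991), Kuna *et al.* (2007) and Frommer (2025), but log Gaussian moments grow too fast. Coeurjolly *et al.* (2017) met this obstacle in their study of Palm distributions and used another method.

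The available evidence points to non-uniqueness. The lognormal distribution is not determined by its moments (Heyde, 1963), and neither is the integral of geometric Brownian motion (Hörfelt, 2005). Carron and Neyrinck (2012) give explicit alternatives to a lognormal field on a finite grid. For the point process, non-uniqueness is asserted in Kerscher (2001, Section VIII); see also Coles and Jones (1991).

We show that the answer depends on the spectral measure $m$ of the covariance function, which is assumed continuous throughout.

(i) If $m$ is singular with respect to Lebesgue measure and to its convolution powers $m^{*k}$ for all large $k$, then every point process satisfying (1) is the log Gaussian Cox process. It need not be assumed to be stationary or Cox.

(ii) If $m$ has a nonzero absolutely continuous part, however small and wherever located, or an atom at the origin, then other point processes satisfy (1).

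(iii) These two cases are exhaustive if the process is isotropic and $d\ge 2$, and also if $g-1\in L^p(\mathbb R^d)$ for some $p<\infty$.

(iv) If $m\ne0$, uniqueness fails on every bounded window of positive volume, even in case (i).

Case (i) contains ergodic models, and we know of no earlier uniqueness result for a non-Poisson ergodic log Gaussian Cox process. The alternatives obtained from an absolutely continuous part are not claimed to be stationary or Cox. Singular spectral measures outside (i) and (ii) are not treated.

Several ingredients are classical. Recovering a signal with singular spectrum from white noise belongs to linear filtering theory, and related spectral arguments are used for rigidity of point processes (Ghosh and Lebowitz, 2018; Lachièze-Rey, 2024). Deriving uniqueness from polynomial approximation in $L^p$ goes back to Berg and Christensen (1981) and Fuglede (1983). The non-uniqueness proof uses Stieltjes' sine perturbation, Lenard's existence theorem, and the half-plane estimate underlying Krein's criterion (Koosis, 1988). Its main new ingredient is Theorem 4, an inequality for nonnegative polynomials of a Poisson process with a constant independent of the degree.

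Notation and quoted results are collected in Section 2. Statements (i)–(iv) are proved in Section 3 and applied to specific correlation models in Section 4. Theorem 4 is proved in the Appendix.

## 2 Log Gaussian Cox processes and polynomials

Let $Y=\{Y(s):s\in\mathbb R^d\}$ be a measurable stationary Gaussian process with mean $\mu$ and continuous covariance function

$$c(s)=\int e^{i\omega\cdot s}\,m(d\omega).$$

Put $\sigma^2=c(0)$, $Z=Y-\mu$ and $\Lambda=e^Y$. Given $Y$, let $X$ be a Poisson process with intensity function $\Lambda$. Then (1) holds with $\rho=e^{\mu+\sigma^2/2}$ and $g=e^c$. The map $s\mapsto\Lambda(s)$ is uniformly continuous in every $L^p$, $p<\infty$, so integrals of $\Lambda$ over bounded sets are $L^p$ limits of finite sums. Continuous paths are not needed.

Let $\mathcal H$ be the closed real linear span of the variables $Z(s)$. The map $Z(s)\mapsto e^{i\omega\cdot s}$ extends to an isometry from $\mathcal H$ onto the functions $\psi\in L^2(m)$ with $\psi(-\omega)=\overline{\psi(\omega)}$.

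A configuration $x$ is a locally finite collection of points, possibly with repetitions. We write $x(B)$ for the number of its points in $B$, and $\cup$ for superposition. A *polynomial* is a function of the form

$$Q(x)=q_0+\sum_{n=1}^N\ \sum_{s_1,\dots,s_n\in x}^{\ne}q_n(s_1,\dots,s_n),$$

where the inner sum is over distinct members of $x$, and each $q_n$, $n\ge1$, is a bounded Borel function with bounded support. The polynomials form an algebra, and $x\mapsto Q(x_0\cup x)$ is a polynomial for each fixed $x_0$. A point process $X'$ has product densities $\rho^{(n)}$ precisely when

$$EQ(X')=q_0+\sum_{n=1}^N\int q_n\,\rho^{(n)}\,ds_1\cdots ds_n \tag{2}$$

for all $Q$. Such a process almost surely has no repeated points.

We use the following theorem of Lenard (1975), as stated in Soshnikov (2000, Theorem 1): *symmetric locally integrable functions $\rho^{(n)}$, $n\ge1$, are the product densities of some point process if and only if the right side of (2) is nonnegative for every nonnegative polynomial $Q$.*

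For a Borel set $S$, we call $X\cap S$ *determinate* if every point process on $S$ with product densities (1) has the same distribution as $X\cap S$.

We also need some facts about Wiener chaos (Janson, 1997, Chapters 2, 3 and 5). Ordinary polynomials in the values of a Gaussian process are dense among its square integrable functionals. Each such functional has an orthogonal expansion $V=\sum_{k\ge0}V_k$ into chaos components, and

$$\|V_k\|_p\le(p-1)^{k/2}\|V_k\|_2,\qquad p\ge2. \tag{3}$$

For $\zeta,\zeta'\in\mathcal H$, the Wick power $\zeta^{:k:}$ lies in the $k$th chaos, and

$$e^{\zeta}=e^{E\zeta^2/2}\sum_{k\ge0}\zeta^{:k:}/k!,\qquad E[\zeta^{:k:}\zeta'^{:k:}]=k!\,(E\zeta\zeta')^k. \tag{4}$$

Here $\|\cdot\|_p$ is the norm of a random variable. For functions on $\mathbb R^d$ we write $|f|_2$ and $|f|_\infty$, and we put $\hat f(\omega)=\int e^{i\omega\cdot s}f(s)\,ds$.

Finally, completing the square gives Stieltjes' identity

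$$\int_{-\infty}^{\infty}e^{ny-\gamma y^2}\sin(2\pi\gamma y)\,dy=0,\qquad \gamma>0,\ n=0,1,\dots \tag{5}$$

## 3 Theoretical results

We begin with uniqueness. The idea is to recover $Y$ from $X$ as a limit of polynomials, and then to apply the same polynomials to any competing process.

**Theorem 1.** *Suppose that $m$ is singular with respect to Lebesgue measure, and that for some integer $K\ge1$ it is singular with respect to $m^{*k}$ for every $k>K$. Then every point process on $\mathbb R^d$ with product densities (1) has the same distribution as $X$.*

*Proof.* Let $\mathcal A$ be the closure of the variables $Q(X)$, with $Q$ a polynomial, in $\bigcap_{p<\infty}L^p$. By Hölder's inequality, $\mathcal A$ is an algebra.

*Step 1: estimating powers of $\Lambda$.* Fix $j\ge1$, $p\ge2$ and $0<r\le1$. Let $B_r$ be the ball of radius $r$ about the origin, with volume $v_r$. Put

$$T_{j,r}(s)=v_r^{-j}\,(X(s+B_r))_j,$$

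where $(n)_j=n(n-1)\cdots(n-j+1)$. If $f$ is a bounded Borel function with bounded support, then $\int fT_{j,r}\,ds$ is a polynomial in $X$. We claim that

$$\Big\|\int f(s)\{T_{j,r}(s)-\Lambda(s)^j\}\,ds\Big\|_p\le C_{j,p,r}\,|f|_2+\epsilon_{j,p}(r)\,|\hat f|_\infty, \tag{6}$$

where neither coefficient depends on $f$, and $\epsilon_{j,p}(r)\to0$ as $r\to0$.

The process $D(s)=T_{j,r}(s)-E[T_{j,r}(s)\mid Y]$ is stationary and has moments of all orders. For $z\in\mathbb Z^d$, let $D_z$ be the integral of $fD$ over $z+[0,1)^d$. Then

$$\|D_z\|_p^2\le\|D(0)\|_p^2\int_{z+[0,1)^d}f^2\,ds.$$

When $z$ runs through one residue class modulo $4\mathbb Z^d$, the $D_z$ are independent and centred given $Y$, so they are martingale differences. The inequalities of Burkholder (1973) and Minkowski give $\|\sum D_z\|_p\le C_p(\sum\|D_z\|_p^2)^{1/2}$ within each class. Summing over the $4^d$ classes yields $\|\int fD\,ds\|_p\le C_{j,p,r}|f|_2$.

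The remaining term, $E[T_{j,r}(s)\mid Y]-\Lambda(s)^j$, is the average over $t=(t_1,\dots,t_j)\in B_r^j$ of

$$V^t(s)=\prod_{i=1}^j\Lambda(s+t_i)-\Lambda(s)^j.$$

Each chaos component $V_k^t(s)$ is stationary and mean square continuous in $s$. Its spectral representation gives $\|\int fV^t_k\,ds\|_2\le|\hat f|_\infty\|V^t_k(0)\|_2$. Hence, by (3),

$$\Big\|\int fV^t\,ds\Big\|_p\le|\hat f|_\infty\sum_{k\ge0}(p-1)^{k/2}\|V_k^t(0)\|_2 .$$

Put $\gamma_j=e^{j\mu+j^2\sigma^2/2}$. By (4), $\|V^t_k(0)\|_2\le2\gamma_j(j\sigma)^k/\sqrt{k!}$. Moreover, $V^t(0)\to0$ in $L^2$ as $t\to0$. The last series therefore tends to zero as $t\to0$, by dominated convergence. This proves (6).

*Step 2: recovering $Y$.* The measures $m$ and $\lambda=d\omega+\sum_{k>K}m^{*k}/k!$ are symmetric, locally finite and mutually singular. By regularity, there are symmetric sets $F_n\subset O_n$, with $F_n$ compact and $O_n$ bounded and open, such that $m(\mathbb R^d\setminus F_n)<1/n$ and $\lambda(O_n)<1/n$.

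Choose a smooth even function $\phi_n$ with $\mathbf 1_{F_n}\le\phi_n\le\mathbf 1_{O_n}$. It is the Fourier transform of a real Schwartz function. Truncating that function to a large ball gives $f_n$ with $|\hat f_n-\phi_n|_\infty<1/n$. Thus $|\hat f_n|_\infty\le2$, and, using Plancherel's theorem for the first limit,

$$|f_n|_2\to0,\qquad\int|\hat f_n-1|^2\,dm\to0,\qquad\int|\hat f_n|^2\,dm^{*k}\to0\quad(k>K). \tag{7}$$

The matrix $(j^k)_{1\le j,k\le K}$ is invertible. We can therefore choose $b_1,\dots,b_K$ so that $\beta_k=\sum_jb_jj^k$ equals $1$ for $k=1$ and $0$ for $2\le k\le K$. By (4),

$$V(s):=\sum_{j=1}^Kb_j\{\Lambda(s)^j/\gamma_j-1\}=Z(s)+\sum_{k>K}\beta_kZ(s)^{:k:}/k!.$$

Since $c^k$ has spectral measure $m^{*k}$, formulas (3) and (4) give

$$\Big\|\int f_nV\,ds-Z(0)\Big\|_p\le\Big(p\int|\hat f_n-1|^2dm\Big)^{1/2}+\sum_{k>K}|\beta_k|\Big(\frac{p^k}{k!}\int|\hat f_n|^2dm^{*k}\Big)^{1/2}.$$

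The $k$th term is at most a constant times $(K\sigma\sqrt p)^k/\sqrt{k!}$. By (7) and dominated convergence, the right side tends to zero.

Now consider the polynomials

$$Q_{n,r}(X)=\sum_{j=1}^Kb_j\int f_n(s)\{T_{j,r}(s)/\gamma_j-1\}\,ds.$$

By (6), $\lim_{r\to0}\limsup_{n\to\infty}\|Q_{n,r}(X)-Z(0)\|_p=0$ for every $p$. Hence $Y(0)\in\mathcal A$, and by translation $Y(s)\in\mathcal A$ for all $s$.

*Step 3: identifying a competitor.* Let $X'$ have product densities (1). Applying (2) to $Q^{2k}$ shows that $Q(X)\mapsto Q(X')$ is well defined and preserves every $L^{2k}$ norm. It therefore extends to a continuous linear map $V\mapsto V'$ on $\mathcal A$ which preserves products and expectations.

The variables $Y'(s):=Y(s)'$ have the same mixed moments as the $Y(s)$. Gaussian vectors are determined by their moments, so $Y'$ has the finite-dimensional distributions of $Y$.

Let $B_1,\dots,B_l$ be disjoint bounded Borel sets, and put $M_i=\int_{B_i}\Lambda\,ds$. Approximating the integral by sums and truncating the exponential series shows that $M_i$ is a limit, in every $L^p$, of ordinary polynomials in the values of $Y$. Consequently $M_i\in\mathcal A$, and $M_i'$ is the limit of the same polynomials in $Y'$. So $(M_1',\dots,M_l')$ is a function of $Y'$ and is distributed as $(M_1,\dots,M_l)$.

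For nonnegative integers $n_1,\dots,n_l$, the element $\prod_i(X(B_i))_{n_i}-\prod_iM_i^{n_i}$ of $\mathcal A$ has conditional mean zero given $Y$. Its image is thus orthogonal to all ordinary polynomials in the values of $Y'$. These are dense among the square integrable functionals of $Y'$, so

$$E\Big[\prod_i(X'(B_i))_{n_i}\,\Big|\,Y'\Big]=\prod_i(M_i')^{n_i}\quad\text{a.s.}$$

A product of Poisson distributions is determined by its moments. Given $Y'$, the counts $X'(B_i)$ are therefore independent and Poisson with means $M_i'$. Hence $(X'(B_i))_i$ is distributed as $(X(B_i))_i$. $\Box$

Step 2 shows that, under the hypotheses of Theorem 1, one realization of $X$ in the whole space reveals $Y$ exactly. In the opposite direction, a single square integrable component of $Y$ suffices to destroy uniqueness.

**Theorem 2.** *Let $S\subseteq\mathbb R^d$ be a Borel set. Suppose that $\xi\in\mathcal H$ has variance one and that $a(s)=\operatorname{Cov}(\xi,Y(s))$ satisfies*

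$$0<\int_Sa(s)^2\,ds<\infty.$$

*Then there are a bounded Borel set $B\subseteq S$ and distributions $P_\theta$, $-1\le\theta\le1$, of point processes on $S$ with the following properties.*

*(a) Every $P_\theta$ has the product densities (1) on $S$.*

*(b) The distribution of the points outside $B$ does not depend on $\theta$.*

*(c) For every bounded Borel set $W\supseteq B$, different values of $\theta$ give different distributions of the number of points in $W$.*

*Proof.* The function $a$ is continuous and bounded. After changing the sign of $\xi$ if necessary, we can choose $0<\delta\le1$ and a bounded Borel set $B\subseteq S$ of positive volume on which $a\ge\delta$.

The process $Y_0=Y-\xi a$ is independent of $\xi$, and $Ee^{Y_0(s)}\le\rho$. Let $\kappa(ds)=\mathbf 1_S(s)e^{Y_0(s)}ds$. Given $Y_0$, let $X_0$ be a Poisson process with intensity measure $\kappa$.

*Step 1: separating a background.* Let $W_n$ be the ball of radius $n$ about the origin. The variables

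$$J_n=\sum_{s\in X_0\cap W_n}a(s)-\int_{W_n}a\,d\kappa$$

form a martingale with $EJ_n^2\le\rho\int_Sa^2ds$, so the sequence is almost surely bounded. Also, $\sum_{s\in X_0}a(s)^2$ and $\int a^2d\kappa$ have finite means, and $0<\kappa(B)<\infty$ almost surely. For some $L\ge1$, the event

$$G=\Big\{\inf_nJ_n\ge-L,\quad\sum_{s\in X_0}a(s)^2\le L,\quad\int a^2d\kappa\le L,\quad\kappa(B)\ge1/L\Big\}$$

therefore has positive probability.

Define

$$R(t)=(e^t-1-t)\,\mathbf 1[t\ge0],\qquad R_u(s)=R(ua(s)), \tag{8}$$

and put $\beta(t)=e^t-R(t)$. For all real $t$ we have $\log\beta(t)\ge t-t^2/2$ and $\beta(t)\le1+t+t^2/2$.

Given $Y_0$ and $\xi=u>0$, the process $X\cap S$ is a superposition of independent Poisson processes with intensity measures $\beta(ua)\kappa$ and $R_u\kappa$. On $W_n$, the density of the first of these with respect to the conditional distribution of $X_0$ is

$$\exp\Big\{\sum_{s\in X_0\cap W_n}\log\beta(ua(s))-\int_{W_n}(\beta(ua)-1)\,d\kappa\Big\}.$$

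On $G$ this is at least $e^{-Lu-Lu^2}\ge e^{-L-2Lu^2}$, for every $n$.

Let $Q$ be a nonnegative polynomial; it depends only on the points in some $W_n$. Write $\Phi(f)$ for the conditional mean of $Q(X_0\cup X_f)$ given $(Y_0,X_0)$, where $X_f$ is conditionally Poisson with intensity measure $f\kappa$. Integrating over $u>0$, we obtain

$$EQ(X\cap S)\ge\frac{e^{-L}}{\sqrt{2\pi}}\,E\Big[\mathbf 1_G\int_0^\infty\Phi(R_u)\,e^{-(2L+1)u^2}du\Big]. \tag{9}$$

*Step 2: comparison with a mixed Poisson process.* For $y\in\mathbb R$, put $f_y=e^y\mathbf 1_B/\kappa(B)$. Since $R(t)\ge e^t/2$ for $t\ge2$, on $G$ we have $f_y\le R_t$ with $t=(2+\log L+|y|)/\delta$.

Apply Theorem 4, with $b=2L+1$, to the polynomial $x\mapsto Q(X_0\cup x)$ for each outcome in $G$. Together with (9), this gives a constant $C$, independent of $Q$ and $y$, such that

$$E[\mathbf 1_G\Phi(f_y)]\le e^{C(1+y^2)}\,EQ(X\cap S). \tag{10}$$

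Let $\Pi_y(\cdot)=P(G\cap\{X_0\cup X_{f_y}\in\cdot\})$. With $\gamma=C+1$ and $\eta=e^{-C}/(2\sqrt\pi)$, define

$$\nu_0=\eta\int\Pi_y\,e^{-\gamma y^2}dy,\qquad\nu_1=\eta\int\Pi_y\,e^{-\gamma y^2}\sin(2\pi\gamma y)\,dy.$$

Then $|\nu_1|\le\nu_0$, and (10) yields

$$\int Q\,d\nu_0\le\tfrac12EQ(X\cap S)\quad\text{for all nonnegative polynomials }Q. \tag{11}$$

The absolute value of any polynomial is bounded by a nonnegative polynomial, so all polynomials are $\nu_0$-integrable. For any polynomial $Q$, the quantity $\Phi(f_y)$ is an ordinary polynomial in $e^y$. Fubini's theorem and (5) therefore give

$$\int Q\,d\nu_1=0\quad\text{for all polynomials }Q. \tag{12}$$

*Step 3: construction of $P_\theta$.* By (11), $\nu_0$ has total mass $\alpha\le1/2$, and its factorial moment measures have symmetric densities $\rho_0^{(n)}\le\mathbf 1_{S^n}\rho^{(n)}$. Insert the functions

$$(\mathbf 1_{S^n}\rho^{(n)}-\rho_0^{(n)})/(1-\alpha)$$

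in the right side of (2). The result is $\{EQ(X\cap S)-\int Q\,d\nu_0\}/(1-\alpha)$, which by (11) is nonnegative whenever $Q$ is. By Lenard's theorem, these functions are the product densities of a distribution $P^*$. It has no points outside $S$, since its intensity vanishes there. Put

$$P_\theta=(1-\alpha)P^*+\nu_0+\theta\nu_1.$$

This measure is nonnegative. By (12), it has total mass one and satisfies (a).

The image of $\Pi_y$ under restriction to the complement of $B$ does not depend on $y$. Thus (b) follows from (5) with $n=0$.

Finally, the number of points of $X_{f_y}$ is Poisson with mean $e^y$, independently of $(Y_0,X_0)$. For $0<z<1$,

$$\int z^{x(W)}\nu_1(dx)=\eta\,E[\mathbf 1_Gz^{X_0(W)}]\int e^{-(1-z)e^y}e^{-\gamma y^2}\sin(2\pi\gamma y)\,dy.$$

The expectation is positive. The last integral is the Laplace transform at $1-z$ of a nonzero finite signed measure on $(0,\infty)$, so it cannot vanish for all $z\in(0,1)$. This proves (c). $\Box$

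When $S=\mathbb R^d$, properties (b) and (c) show that at most one $P_\theta$ is stationary. Within the log Gaussian class, translation invariance of the first two product densities implies stationarity. Under the hypothesis of Theorem 2, even the whole sequence (1) does not imply it for general point processes.

The two theorems combine into the following criterion.

**Theorem 3.** *(a) If $m$ has a nonzero absolutely continuous part, or if $m(\{0\})>0$, then $X$ is not determinate.*

*(b) Suppose either that $d\ge2$ and $g$ is isotropic, or that $g-1\in L^p(\mathbb R^d)$ for some $p<\infty$. Then $X$ is determinate if and only if $m$ is singular with respect to Lebesgue measure and $m(\{0\})=0$.*

*(c) If $\sigma>0$ and $W$ is a bounded Borel set of positive volume, then $X\cap W$ is not determinate, and the distribution of $X(W)$ is not determined by its moments.*

*Proof.* (a) Write $m=m_s+\varphi(\omega)d\omega$ with $m_s$ singular and $\varphi$ even, and suppose that $\int\varphi\,d\omega>0$. There is a bounded symmetric Borel set $D$ of positive volume such that $m_s(D)=0$ and $\varphi$ is bounded away from zero on $D$. The element of $\mathcal H$ corresponding to $\mathbf 1_D/\varphi$ has covariance $\int_De^{i\omega\cdot s}d\omega$ with $Y(s)$. By Plancherel's theorem, this is a nonzero square integrable function of $s$. After normalization, Theorem 2 applies with $S=\mathbb R^d$.

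If $\sigma_0^2=m(\{0\})>0$, the classical lognormal example suffices. Let $\xi\in\mathcal H$ correspond to $\mathbf 1_{\{0\}}/\sigma_0$. Then $Y=Y_0+\sigma_0\xi$, with $Y_0$ independent of $\xi$. Reweight the underlying probability measure by $1+\sin(\pi\xi/\sigma_0)$. By (5), $X$ remains a Cox process with product densities (1), but the distribution of $\xi$ changes.

The averages of $Y$ over growing cubes converge to $\mu+\sigma_0\xi$ in $L^2$, and hence almost surely along a subsequence, under both measures. So $\xi$ is a function of the random intensity measure. The distribution of a Cox process determines that of its random intensity measure, and therefore the distribution of $X$ changes too.

(b) Necessity follows from (a). For sufficiency, by Theorem 1 it is enough to show that $m^{*k}$ is absolutely continuous for all large $k$.

In the isotropic case, $m$ is a mixture of uniform distributions on spheres of positive radius. For $d\ge2$, the sum of two independent vectors with such uniform distributions is rotation invariant, and its length has a density. Hence $m^{*2}$ is absolutely continuous, and so are all higher powers.

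If $g-1\in L^p$, then $c\in L^p$ because $c$ is bounded. For $k\ge p/2$ we then have $c^k\in L^2$, so $m^{*k}$ has a square integrable density.

(c) Choose $s_0$ such that every neighbourhood of $s_0$ meets $W$ in positive volume. Apply Theorem 2 with $S=W$ and $\xi=Z(s_0)/\sigma$. $\Box$

Uniqueness for a point process is usually proved by showing that its counts are determined by their moments. Part (c) shows that this fails for every $\sigma>0$, although Theorem 1 may still give uniqueness. In that case the distribution of $X\cap W$ is fixed only with the help of the product densities outside $W$.

## 4 Comparison of correlation models

In the following examples $\sigma>0$, and $\beta>0$ is a scale parameter.

*Example 1:* All seven planar correlation functions in Table 1 of Møller *et al.* (1998) have spectral densities. The Gaussian, exponential, stable, damped Bessel and spherical functions are integrable. The hyperbolic function is a mixture of exponential ones, and the cardinal sine is treated in Example 2. By Theorem 3, none of the seven processes is determinate.

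*Example 2:* Let $c(s)=\sigma^2\sin(\|s\|/\beta)/(\|s\|/\beta)$. In $\mathbb R^3$ the spectral measure is uniform on the sphere of radius $1/\beta$, so $X$ is determinate. In $\mathbb R^2$ the spectral measure is the projection of that measure, which has a density on a disc, so $X$ is not determinate. The answer thus depends on the dimension as well as on the radial function $g$.

*Example 3:* In the plane, let $c(s)=\sigma^2J_0(\|s\|/\beta)$, where $J_0$ is the Bessel function of order zero. The spectral measure is uniform on a circle. Hence there is exactly one point process distribution with product densities

$$\rho^n\exp\Big\{\sigma^2\sum_{i<j}J_0(\|s_i-s_j\|/\beta)\Big\},\qquad n\ge1.$$

It is ergodic by Theorem 3 of Møller *et al.* (1998), since $c(s)\to0$ at infinity. If the spectral mass is instead spread uniformly over an annulus, however thin, uniqueness is lost. Neither analytic realizations of $Y$ nor a spectral gap at the origin is therefore enough for uniqueness.

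## Appendix: An inequality for nonnegative polynomials

Here $R$ and $R_u$ are as in (8). It is essential for Theorem 2 that the constant below does not depend on the polynomial.

**Theorem 4.** *For all $b,L>0$ there is a constant $C=C(b,L)$ with the following property. Let $a$ be a bounded Borel function on $\mathbb R^d$, and let $\kappa$ be a locally finite measure with $\int a^2d\kappa\le L$. Let $Q$ be a nonnegative polynomial, and let $\Phi(f)$ be its mean under the Poisson process with intensity measure $f\kappa$. Then, for every $t\ge1$ and every Borel function $f$ with $0\le f\le R_t$,*

$$\Phi(f)\le e^{Ct^2}\int_0^\infty\Phi(R_u)\,e^{-bu^2}du.$$

The proof approximates $R(t)$ by a power series in $t^5$. The exponent five serves two purposes. Since $\cos(2\pi/5)<1/2$, the error can be kept to the size of the Poisson fluctuations. Since $2/5<1/2$, the exponent $bu^2$ of the Gaussian weight is integrable with respect to the relevant harmonic measure.

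*Proof. Step 1: the approximation.* As $t\to\infty$,

$$5\sum_{n\ge0}\frac{t^{5n}}{(5n)!}=\sum_{j=0}^4\exp(e^{2\pi ij/5}t)=e^t+O(e^{t/3}).$$

For $N\ge1$ and $t\ge0$, let

$$A^{[N]}(t)=5\sum_{n\ge N}(1-2^{-5n})\frac{t^{5n}}{(5n)!}.$$

Then $R(t)-A^{[N]}(t)=e^{t/2}+O(e^{t/3})$ for each fixed $N$. Choose $t_0>0$ such that $R>A^{[1]}$ on $[t_0,\infty)$; then $R>A^{[N]}$ there for all $N$. Next fix $N$ so large that $A^{[N]}(t)\le t^2/4\le R(t)/2$ on $[0,t_0]$.

Write $A(t)=A^{[N]}(t)=\sum_{n\ge1}\alpha_nt^{5n}$ and $\Delta=R-A$. The ratio $\Delta(t)/R(t/2)$ is positive and continuous on $(0,\infty)$, with limit $4$ at zero and limit $1$ at infinity. It therefore lies between $1/C_1$ and $C_1$ for an absolute constant $C_1\ge1$.

Put $\tau_0=2\sqrt{C_1}$. We have $R(\lambda t)\ge\lambda^2R(t)$ for $\lambda\ge1$, and $R(t/2)^2/\{t^2R(t)\}$ is bounded on $(0,\infty)$. Hence, for an absolute constant $C_2$ and all $t\ge0$ and $\tau\ge\tau_0$,

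$$0\le A(t)\le R(t)\le\Delta(\tau t),\qquad\Delta(t)^2\le C_2t^2R(t). \tag{13}$$

Set $a_+=\max(a,0)$, $A_u=A(ua_+)$ and $\Delta_u=\Delta(ua_+)$.

*Step 2: preliminary bounds.* We may assume $Q\ge\delta>0$, by adding $\delta$ and letting $\delta\to0$ at the end. The formula

$$\Phi(f)=q_0+\sum_n\int q_n(s_1,\dots,s_n)\prod_{i=1}^nf(s_i)\,\kappa(ds_1)\cdots\kappa(ds_n)$$

extends $\Phi$ to bounded complex $f$, with $|\Phi(f)|$ bounded by an ordinary polynomial in $|f|_\infty$. Define

$$v(u)=\log\Phi(R_u),\qquad U(u)=\sup_{0\le f\le R_u}\log\Phi(f),\qquad I=\int_0^\infty e^{v(u)-bu^2}du.$$

The function $U$ is nondecreasing, and

$$\log\delta\le v(u)\le U(u)\le C'(1+u). \tag{14}$$

In particular $0<I<\infty$. The constant $C'$ depends on $Q$, $a$ and $\kappa$, but it is used only to ensure finiteness.

*Step 3: intensities close to $R_u$.* Let $u>0$ and $0<\epsilon\le1/2$. We claim that if $h\ge0$ and $0\le R_u-h\le2\Delta_u$, then

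$$\log\Phi(h)\le(1-\epsilon)v(u)+\epsilon U(u)+2C_2Lu^2/\epsilon. \tag{15}$$

Write $h=R_u(1-w)$ with $0\le w\le1$, and put $\tilde h=R_u(1-w)^{1/\epsilon}$. Then $0\le\tilde h\le R_u$ and $h=R_u^{1-\epsilon}\tilde h^{\epsilon}$. These functions are $\kappa$-integrable, since $R_u$ is bounded by a multiple of $a^2$.

For bounded integrable $f\ge0$,

$$e^{\int f\,d\kappa}\,\Phi(f)=\sum_{n\ge0}\frac1{n!}\int Q(\{s_1,\dots,s_n\})\prod_{i=1}^nf(s_i)\,\kappa(ds_1)\cdots\kappa(ds_n).$$

As $Q\ge0$, Hölder's inequality gives

$$\log\Phi(h)\le(1-\epsilon)v(u)+\epsilon\log\Phi(\tilde h)+\int\{(1-\epsilon)R_u+\epsilon\tilde h-h\}\,d\kappa.$$

By Taylor's formula and (13), the integrand satisfies

$$\epsilon R_u\{(1-w)^{1/\epsilon}-1+w/\epsilon\}\le\frac{R_uw^2}{2\epsilon}\le\frac{2C_2u^2a^2}{\epsilon}.$$

Since $\log\Phi(\tilde h)\le U(u)$, this proves (15).

*Step 4: analytic continuation.* Fix $t\ge1$ and $0\le f\le R_t$. For $z\in\mathbb C$, put

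$$h_z=f-A_t+\sum_{n\ge1}\alpha_nz^n(ta_+)^{5n},$$

so that $h_1=f$. Let $T=\tau_0^5$ and $F(\zeta)=\Phi(h_{T+(T-1)\zeta^2})$. Then $F$ is an even entire function with $F(i)=\Phi(f)$. Since $0\le\alpha_n\le5/(5n)!$, we have $\log|F(\zeta)|\le\text{const}\cdot(1+|\zeta|^{2/5})$.

An entire function of zero exponential type with $\int(1+x^2)^{-1}\log^+|F(x)|\,dx<\infty$ satisfies

$$\log|F(i)|\le\frac1\pi\int_{-\infty}^\infty\frac{\log|F(x)|}{1+x^2}\,dx$$

(Boas, 1954, Section 6.5). For $x>0$, let

$$\ell(x)=\frac2{\pi(1+x^2)},\qquad\tau(x)=\{T+(T-1)x^2\}^{1/5}\ge\tau_0.$$

Write $\langle\cdot\rangle$ for the mean with respect to the probability density $\ell$. The inequality above becomes

$$\log\Phi(f)\le\langle\log\Phi(f-A_t+A_{t\tau})\rangle.$$

The function $h=f-A_t+A_{t\tau}$ is nonnegative because $A$ is increasing. Furthermore,

$$R_{t\tau}-h=\Delta_{t\tau}-f+A_t,$$

and by (13) both $f$ and $A_t$ lie between $0$ and $\Delta_{t\tau}$. Hence (15) applies to $h$ with $u=t\tau$.

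The absolute constant $\vartheta=\langle\tau^2\rangle\ge4$ is finite, since $\tau(x)^2$ grows like $x^{4/5}$. Take $\epsilon=1/(2\vartheta)$. Taking the supremum over $f$, we obtain

$$U(t)\le(1-\epsilon)\langle v(t\tau)\rangle+\epsilon\langle U(t\tau)\rangle+4C_2L\vartheta^2t^2,\qquad t\ge1. \tag{16}$$

*Step 5: conclusion.* The substitution $u=t\tau(x)$ and Jensen's inequality give

$$\log I\ge\log\big\langle e^{v(t\tau)-bt^2\tau^2}\,t\tau'/\ell\big\rangle\ge\langle v(t\tau)\rangle-b\vartheta t^2+\log t+\langle\log(\tau'/\ell)\rangle.$$

The last term is a finite absolute constant, because $|\log(\tau'(x)/\ell(x))|\le\text{const}\cdot(1+|\log x|)$. Combining this with (16), we find $C_3>0$, depending only on $b$ and $L$, such that

$$U(t)\le(1-\epsilon)\log I+\epsilon\langle U(t\tau)\rangle+C_3t^2,\qquad t\ge1. \tag{17}$$

By (14), the number $M=\sup_{t\ge1}\{U(t)-2C_3t^2\}$ is finite. Our choice of $\epsilon$ gives

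$$\epsilon\langle U(t\tau)\rangle\le\epsilon M+2C_3\epsilon\vartheta t^2=\epsilon M+C_3t^2.$$

Inserting this in (17) yields $M\le(1-\epsilon)\log I+\epsilon M$, that is, $M\le\log I$. The theorem follows with $C=2C_3$. $\Box$
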